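# Fourier Modes as Width: The Infinite-Mode Limit of Training Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient training of a Fourier Neural Operator whose mode cutoff $K$ grows while its number of channels stays equal to one. First, we prove a limit theorem for computations that alternate pointwise maps in space with pointwise maps in frequency. The Discrete Fourier Transform (DFT), although deterministic, turns the nonlinear part of a noise-driven field in either domain into a Gaussian field in the other. Second, we deduce the exact $K\to\infty$ limit of stochastic gradient descent at every depth, including the regime where the multipliers move by order one. In the lazy regime, this limit has an explicit neural tangent kernel. Finally, we bound the statistical, discretization, and truncation errors of a trained network with two layers and one channel, and show that it reaches the Bayes risk.

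## 1 Introduction

Operator learning estimates a map between function spaces from examples. A typical target sends an initial state $v$ of the Allen–Cahn equation
$$\partial_t u=\nabla^2u+u-u^3$$
to the state $w$ at time one. Given pairs $(v_1,w_1),\dots,(v_n,w_n)$, one fits a neural operator by stochastic gradient descent (SGD) and uses it in place of a solver.

For ordinary networks, much of what is known about the outcome of SGD comes from limits of large width. A Fourier Neural Operator (FNO) has two sizes: its number of channels and its mode cutoff $K$. Existing training theory lets the channels grow. Subedi and Tewari (2024), after analyzing one linear Fourier layer, proposed that $K$ is the counterpart of width. They suggested that $K\to\infty$ could yield a neural tangent kernel (NTK) theory for operator learning.

This proposal faces two obstacles. First, inputs have little energy at high frequencies, so additional modes seem to have nothing to act on. Second, a dense layer on $M$ neurons has $M^2$ random weights, and infinite-width theory relies on the fact that a few passes reveal almost nothing about them. A Fourier layer has only $M$ weights, and one generic input–output pair determines them all. We overcome both obstacles and obtain a theory that extends beyond the kernel regime.

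### 1.1 Fourier Neural Operator (FNO)

A layer of an FNO (Li et al., 2021) is a map
$$h\mapsto\sigma(T_\lambda h+b),\qquad T_\lambda h=\sum_m\lambda(m)\,\hat h(m)\,\varphi_m .$$
Here $\varphi_m(x)=e^{2\pi i\langle m,x\rangle}$, the multiplier $\lambda$ is supported on $|m|_\infty\le K$, and $b$ is a bias function. We use the pseudo-spectral form of Kovachki et al. (2021), in which $\sigma$ is applied on a grid with as many points as there are modes.

We initialize $b$ with independent values at the grid points. The first activation then spreads the input over all frequencies, where the later multipliers can act on it.

### 1.2 Our Contribution

1. **A limit theorem for the DFT (Theorem 1).** We identify the limit of computations built from pointwise maps in the two domains, starting from white noise and arbitrary $L^2$ functions. For Fourier layers, it plays the role that the Tensor Programs master theorem plays for dense layers.
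2. **The infinite-mode limit of SGD (Theorem 2).** For any fixed depth and number of steps, the trained FNO converges to a deterministic operator given by an explicit recursion. No linearization is involved.
3. **A neural tangent kernel (Theorem 3).** In the lazy regime, the limit is kernel SGD. The kernel is built from the layer recursion of an infinitely wide dense network.
4. **Error bounds (Theorem 4).** With two layers and one channel, projected SGD has agnostic excess risk
$$O\Big(\frac1{\sqrt n}+\frac1{N^s}+\frac1{K^{d/12}}\Big)$$
against balls of a dense space of nonlinear operators. Here the data have smoothness $s$ and are observed on a grid of size $N^d$.

### 1.3 Related Works

The universal approximation theorems of Kovachki et al. (2021) and Lanthaler et al. (2023) use a growing number of channels. So do the training analyses of Nguyen and Mücke (2024) and Cisneros-Velarde et al. (2025). Kovachki et al. (2024) and Chandramoorthy et al. (2026) bound the error of empirical risk minimizers. Subedi and Tewari (2024) introduced the three-error decomposition that we use, for linear operators.

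The NTK is due to Jacot et al. (2018), and the lazy scaling to Chizat et al. (2019). Yang (2019) and Yang and Hu (2021) compute general infinite-width limits by conditioning on dense Gaussian matrices, which is unavailable here. Randomized Fourier-type transforms have long served as substitutes for dense matrices (Ailon and Chazelle, 2009; Le et al., 2013). Araujo et al. (2019) study the expressivity and initialization of networks built from them.

The closest results to Theorem 1 concern the universality of first-order methods. Dudeja et al. (2022) and Wang et al. (2022) treat structured matrices with random signs or signed permutations. Gorini et al. (2026) treat polynomial iterations with deterministic Fourier-type matrices, after projecting out the constant vector. Their limits for such matrices match those of random orthogonal models. We allow continuous nonlinearities in both domains and spatially varying inputs, and the limit is then no longer that of a random rotation (see the example in Section 3.2).

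Our proof borrows several ideas. That removing a linear part restores Gaussianity underlies orthogonal message passing (Ma and Ping, 2017). Gaussian fields indexed by trees appear in Jones and Pesenti (2024). Small tensor contractions as a criterion for normality go back to Nualart and Peccati (2005), and operator-norm bounds on graph sums to Mingo and Speicher (2012).

## 2 Preliminaries

### 2.1 Notation

We work on the torus $\mathbb T^d$ and write $|m|=|m|_\infty$. The projection onto modes $|m|\le K$ is $P_K$. A bar denotes complex conjugation. Unmarked norms of functions and random variables are $L^2$ norms. The letter $c$ denotes constants that do not depend on $K$.

### 2.2 Fields and the DFT

Let $M=(2K+1)^d$. A *spatial field* is a random function on the uniform grid with $M$ points. A *spectral field* is a random function on $\{|m|\le K\}$, with indices added modulo $2K+1$. Both carry the norm $\|u\|^2=M^{-1}\sum|u|^2$. Every field is understood as a sequence indexed by $K$.

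We identify a spatial field with its trigonometric interpolant, which preserves the norm. The normalized DFT $\mathcal Uu=\sqrt M\,\hat u$ is unitary, and its entries have modulus $M^{-1/2}$.

Fix $J=J_K\to\infty$ with $J/K\to0$. A mode is *low* if $|m|\le J$ and *high* otherwise. Let $\chi$ be the indicator of the high modes.

The initialization uses spatial fields $\xi_1,\dots,\xi_{2L}$ whose values are independent standard normals. Put $\omega_\ell=\mathcal U\xi_{L+\ell}$. For $m\ne0$, the $\omega_\ell(m)$ are standard complex Gaussians, independent apart from the relation $\omega_\ell(-m)=\overline{\omega_\ell(m)}$. From now on, $\ell\le L$.

### 2.3 Sobolev Spaces

Let $\mathcal H^s$ be the Sobolev space of integer order $s>d/2$. For odd $N$, let $I_N$ be trigonometric interpolation on the grid with $N^d$ points. We use the standard estimates
$$\|I_Nu\|_{\mathcal H^s}\le c\|u\|_{\mathcal H^s},\qquad \|I_Nu-u\|\le cN^{-s}\|u\|_{\mathcal H^s}.\tag{1}$$
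We also use that composition with a smooth function of finitely many variables preserves bounded sets of $\mathcal H^s$ (Taylor, 2011, Chapter 13).

## 3 Training FNOs with Many Modes

### 3.1 Problem Setting

The network has $L$ layers and one channel:
$$h_0=P_Kv,\qquad z_\ell=T_{\lambda_\ell}h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad f(v)=\alpha Qh_L .$$
Here $\alpha>0$ is a scale. The readout $Q=T_q$ is fixed, with $q\in\ell^2(\mathbb Z^d)$ real, even, and nowhere zero.

**Initialization.** We set $b_\ell=\gamma\xi_\ell$ with $\gamma\ge0$. On low modes, $\lambda_\ell$ equals a fixed sequence $\lambda^0_\ell$. On high modes, it equals $\rho_\ell(\omega_\ell)$ for a measurable $\rho_\ell$. We assume $|\lambda_\ell^0|,|\rho_\ell|\le C$. To keep the network real, we require $\lambda^0_\ell(-m)=\overline{\lambda^0_\ell(m)}$ and $\rho_\ell(\bar z)=\overline{\rho_\ell(z)}$.

**Training.** Given an example $(v,w)$ with residual $r=f(v)-w$, backpropagation computes
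$$y_L=QP_Kr,\qquad \delta_\ell=\sigma'(z_\ell)y_\ell,\qquad y_{\ell-1}=T_{\lambda_\ell}^*\delta_\ell .$$
A projected gradient step on $\frac12\|r\|^2$ is
$$b_\ell\leftarrow b_\ell-\frac{\eta_0}\alpha\delta_\ell,\qquad \lambda_\ell\leftarrow\Pi\Big(\lambda_\ell-\frac{\eta_1+\eta_2M\chi}{\alpha}\,\hat\delta_\ell\,\overline{\hat h_{\ell-1}}\Big),\tag{2}$$
where $\Pi$ projects each entry onto the disc of radius $C$. With $\eta_2=0$, all modes share one step size. With $\eta_2>0$, the high modes receive updates of order one. Let $f_t$ be the network after steps on $(v_1,w_1),\dots,(v_t,w_t)$.

### 3.2 A Limit Theorem for the DFT

In the limit, a spatial field becomes a random variable describing its value at a uniformly random point. A spectral field becomes one describing its value at a uniformly random mode.

**Theorem 1 (Limit of the DFT).** *There are a spatial and a spectral probability space, and a linear map $\mathfrak F$ between their complex $L^2$ spaces, with the following structure.*

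**(S1)** *The spatial space is generated by a uniform point $X\in\mathbb T^d$ and a closed subspace $\mathcal G$ of variables that are jointly centered Gaussian given $X$. This subspace is stable under conjugation and multiplication by bounded functions of $X$. It contains standard normals $\Xi_1,\dots,\Xi_L$, independent of each other and of $X$. Write*
$$\mathsf PU=\mathbb E[U\mid X],\qquad \mathcal N=(L^2(X)\oplus\mathcal G)^\perp,\qquad \mathcal W=\overline{\rm span}\{\varphi_j(X)\Xi_\ell\}.$$

**(S2)** *The spectral space is generated by independent standard complex Gaussians $\Omega_{\ell,j}$, $j\in\mathbb Z^d$, and a closed subspace $\mathcal B$ of jointly circular Gaussians independent of them. It carries law-preserving shifts $\tau_j$ that commute with pointwise functions, preserve $\mathcal B$, and send $\Omega_{\ell,k}$ to $\Omega_{\ell,k+j}$.*

*Call a variable a **signal** if multiplying all of $\mathcal B$ by any $e^{i\theta}$ multiplies it by $e^{i\theta}$. Call it **neutral** if this leaves it unchanged.*

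**(S3)** *The map $\mathfrak F$ vanishes on $L^2(X)$ and maps $\mathcal G\oplus\mathcal N$ unitarily onto the signals. Moreover,*
$$\mathfrak F(\varphi_j(X)U)=\tau_j\mathfrak FU,\qquad \mathfrak F(\mathcal N\oplus\mathcal W)=\mathcal B .$$

*There is also a notion of convergence $u\rightsquigarrow U$ of fields to square-integrable variables. It is unaffected by perturbations whose norm tends to zero in probability, and it obeys three rules.*

**(R1)** *$P_Kv\rightsquigarrow v(X)$, $g(\xi_\ell)\rightsquigarrow g(\Xi_\ell)$, and $g(\omega_\ell)\rightsquigarrow g(\Omega_{\ell,0})$, whenever the right side is square integrable.*

**(R2)** *Let $u_i\rightsquigarrow U_i$, $i\le k$, in one domain, and let $\phi$ be continuous. If $\phi$ has at most quadratic growth, then $M^{-1}\sum\phi(u_1,\dots,u_k)\to\mathbb E\phi(U_1,\dots,U_k)$ in probability. If it has at most linear growth, then $\phi(u_1,\dots,u_k)\rightsquigarrow\phi(U_1,\dots,U_k)$.*

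**(R3)** *If $u\rightsquigarrow U$ is spatial, then $\chi\,\mathcal Uu\rightsquigarrow\mathfrak FU$, and $P_Ju\to\mathsf PU$ in $L^2(\mathbb T^d)$ in probability. If $y\rightsquigarrow V$ and $V$ is a signal, then $\mathcal U^{-1}y\rightsquigarrow\mathfrak F^{-1}V$.*

By (S3), the transform of a variable in $\mathcal N$ is Gaussian. Conversely, the inverse transform of a signal orthogonal to $\mathcal B$ lies in $\mathcal G$. Writing $U^\circ=U-\mathsf PU$, the covariances of these Gaussians follow from
$$\mathbb E\big[\varphi_j(X)\,U^\circ\,\overline{U'^\circ}\big]=\mathbb E\big[\tau_j\mathfrak FU\cdot\overline{\mathfrak FU'}\big].\tag{3}$$

**Example.** Let $p$ be a bounded probability density and $V=\mathfrak F(\sqrt{p(X)}\,\Xi_1)$. The signal $(|V|^2-2)V$ is orthogonal to $\mathcal B$. By (3), its inverse transform is Gaussian given $X$, with variance $2(p*p*\check p)(X)$, where $\check p(x)=p(-x)$. A Haar random unitary in place of the DFT would give a constant variance. Cubic terms of this kind appear after one step of (2).

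**Proof Technique for Theorem 1.** We do not try to expose the randomness gradually. Instead, we write polynomial fields as Hermite forms in the noise and track operator norms of their coefficient tensors. One family of bounds survives both pointwise Wick products and the DFT. It also forces the DFT of a Wick product to have contractions of order $M^{-1/2}$, which makes it asymptotically Gaussian. See Appendices A and B.

### 3.3 The Infinite-Mode Limit

A layer of the limit network has a spatial variable $\mathsf b_\ell$, a bounded sequence $\lambda^\infty_\ell$, and a bounded neutral variable $\Lambda_\ell$. They start at $\gamma\Xi_\ell$, $\lambda_\ell^0$, and $\rho_\ell(\Omega_{\ell,0})$. Define
$$\mathfrak T_\ell U=T_{\lambda_\ell^\infty}\mathsf PU+\mathfrak F^{-1}(\Lambda_\ell\mathfrak FU).$$
The forward and backward passes are
$$H_0=v(X),\quad Z_\ell=\mathfrak T_\ell H_{\ell-1}+\mathsf b_\ell,\quad H_\ell=\sigma(Z_\ell),\quad f^\infty(v)=\alpha Q\mathsf PH_L,$$
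$$Y_L=(Qr)(X),\quad \Delta_\ell=\sigma'(Z_\ell)Y_\ell,\quad Y_{\ell-1}=\mathfrak T_\ell^*\Delta_\ell .$$
With $r=f^\infty(v)-w$, the updates are $\mathsf b_\ell\leftarrow\mathsf b_\ell-\frac{\eta_0}\alpha\Delta_\ell$ and
$$\lambda^\infty_\ell\leftarrow\Pi\Big(\lambda^\infty_\ell-\frac{\eta_1}\alpha\widehat{\mathsf P\Delta_\ell}\,\overline{\widehat{\mathsf PH_{\ell-1}}}\Big),\qquad \Lambda_\ell\leftarrow\Pi\Big(\Lambda_\ell-\frac{\eta_2}\alpha\mathfrak F\Delta_\ell\,\overline{\mathfrak FH_{\ell-1}}\Big).$$

**Theorem 2 (Infinite-Mode Limit).** *Let $\sigma\in C^1$ have a bounded derivative. Fix $L$, $\alpha$, the step sizes, $t$, and real training data and a test input $v$ in $L^2(\mathbb T^d)$. As $K\to\infty$,*
$$\|f_t(v)-f^\infty_t(v)\|\to0\quad\text{in probability}.$$
*All hidden and backward fields converge to their counterparts in the sense of Theorem 1.*

The proof is in Appendix C. It applies unchanged to mini-batches and to any fixed number of channels, with $\Pi$ acting entrywise.

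**Remark.** Both the noise and the second layer are needed. If $\gamma=0$, every spatial variable in the recursion is a function of $X$, and the $\Lambda_\ell$ play no role. They also play no role if $L=1$, because $\mathfrak FH_0=0$.

### 3.4 The Neural Tangent Kernel

For the remaining results, let $\sigma$ be odd, strictly increasing, and bounded together with all its derivatives. An example is $\tanh$. We take $\gamma=1$, $C=2$, and $\lambda_1^0=\rho_1=1$. For $\ell\ge2$, we take $\lambda^0_\ell=0$ and $\rho_\ell(z)=z/|z|$, so the high modes start as random phases.

Let $Z_1(v)=v(X)+g$, with $g$ an independent standard normal. For $\ell\ge2$, let $Z_\ell$ be a centered Gaussian process, independent of $X$, with covariance
$$\Sigma_\ell(v,v')=1+\mathbb E\,\mathrm{Cov}\big(\sigma(Z_{\ell-1}(v)),\sigma(Z_{\ell-1}(v'))\mid X\big).$$
Put $\dot\Sigma_\ell(v,v')=\mathbb E[\sigma'(Z_\ell(v))\sigma'(Z_\ell(v'))]$ and $\Gamma(v,v')=\mathrm{Cov}(\sigma'(Z_L(v)),\sigma'(Z_L(v')))$. Define
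$$\Theta_1=\Sigma_1=1,\qquad \Theta_\ell=\Sigma_\ell+\dot\Sigma_{\ell-1}\Theta_{\ell-1},\qquad \kappa=\dot\Sigma_L+\Gamma\,(\Theta_L-1).$$

**Theorem 3 (Neural Tangent Kernel).** *Let $L\ge2$, $\eta_0=\eta_2=\eta$, and $\eta_1=0$. Then $f_t^\infty(v)\to F_t(v)$ in $L^2(\mathbb T^d)$ as $\alpha\to\infty$, where $F_0=0$ and*
$$F_t(v)=F_{t-1}(v)-\eta\,\kappa(v,v_t)\,Q^2\big(F_{t-1}(v_t)-w_t\big).$$

The recursion for $\Theta_\ell$ is the one Jacot et al. (2018) found for infinitely wide dense networks. Here it arises from a single channel. The proof is in Appendix D.

### 3.5 Error Bounds

Let $\mu$ be any distribution of pairs with $\|v\|_{\mathcal H^s},\|w\|_{\mathcal H^s}\le B$ almost surely. The risk of an operator $G$ is $\mathcal R(G)=\mathbb E_\mu\|G(v)-w\|^2$. The learner sees $n$ independent pairs on a grid with $N^d$ points, where $N$ is odd.

Take $L=2$, $J=\lfloor\sqrt K\rfloor$, and $R\ge1$. Run one pass of (2) on the pairs $(I_Nv_i,I_Nw_i)$ with
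$$\alpha=RK^{d/6},\qquad\eta_0=\eta_1=n^{-1/2},\qquad\eta_2=0 .$$
In place of $\Pi$, project onto the ball of radius $R/\alpha$ around the initialization, in the norm $(\sum_\ell\|b_\ell\|^2+|\lambda_\ell|^2_{\ell^2})^{1/2}$. Return $\hat f=f_t\circ I_N$, with $t$ uniform on $\{0,\dots,n-1\}$.

Let $\mathbb H$ be the reproducing kernel Hilbert space of operators with kernel $\dot\Sigma_2(v,v')Q^2$.

**Theorem 4 (Upper Bound).** *There is $c=c(\sigma,q,B,s,d)$ such that, for all $n,N,K,R$ as above,*
$$\mathbb E\,\mathcal R(\hat f)-\inf_{\|G\|_{\mathbb H}\le R}\mathcal R(G)\le cR^2\Big(\frac1{\sqrt n}+\frac1{N^s}+\frac1{K^{d/12}}\Big).$$
*As $R\to\infty$, the infimum converges to the smallest risk of any measurable operator.*

The three terms are the statistical, discretization, and truncation errors. The first does not depend on $K$, although the network has order $K^d$ trained parameters. Letting $n,N,K\to\infty$, with $R$ growing slowly, gives Bayes consistency for every such $\mu$. The proof is in Appendix E.

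## 4 Discussion and Future Work

We showed that Fourier modes can take the place of width in gradient training. In the kernel regime, they reproduce the recursion of dense networks. Beyond it, the DFT retains spatial information that a random rotation would erase.

Several questions remain. Theorems 2 and 3 concern a fixed number of steps and give no rate in $K$. For polynomial expressions our proof gives $K^{-d/2}$, and we expect this rate more generally. The exponent $d/12$ in Theorem 4 has not been optimized. Covering ReLU would require control of the mass of $Z_\ell$ at zero. Finally, it would be valuable to identify PDE solution operators that the limit in Theorem 2 learns faster than any kernel method.

## A Technical Lemmas

Collect all the noise into a standard Gaussian vector in $\mathbb R^D$. For a tensor $f\in(\mathbb C^D)^{\otimes p}$, let $I(f)$ be its multiple Wiener integral and $|f|$ its Euclidean norm. We call $p$ the *degree* and the $p$ indices *slots*. We use three standard facts (Janson, 1997).

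- If $p\ge1$, then $\mathbb EI(f)=0$ and $\|I(f)\|_{L^k}\le c_{k,p}|f|$ for every $k<\infty$.
- $I(f)I(g)$ is the sum of $I(f\otimes_\pi g)$ over all partial matchings $\pi$ between the slots of $f$ and of $g$. Here $\otimes_\pi$ contracts the matched slots.
- The Wick product is $I(f)\diamond I(g)=I(f\otimes g)$.

A *flattening* of a tensor is a matrix obtained by declaring some indices to be rows and the rest columns. Let $u(x)=I(f_x)$ be a field of fixed positive degree, where $x$ is a site in either domain.

- It is **tame** if every flattening of the whole array $(f_x)_x$, with $x$ among the rows and at least one slot among the columns, has operator norm $O(1)$.
- It is **flat** if every flattening of $f_x$ with at least one slot on each side has operator norm $O(M^{-1/2})$, uniformly in $x$.

A tame field has $|f_x|=O(1)$, and its covariance matrix has operator norm $O(1)$. Fields of degree one are vacuously flat.

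**Lemma 1.** *Tameness is preserved by conjugation, unitary maps on the sites, and pointwise Wick products. If $u$ is a Wick product of at least two tame fields, then its image under $\mathcal U$ or $\mathcal U^{-1}$ is flat.*

*Proof.* The first two claims are immediate. A flattening of a Wick product is a stack of matrices $F_x\otimes G_x$, where, say, $F_x$ has a column slot. Its squared norm is
$$\Big\|\sum_xF_x^*F_x\otimes G_x^*G_x\Big\|\le\max_x\|G_x\|^2\,\Big\|\sum_xF_x^*F_x\Big\|=O(1).$$

For flatness, fix a flattening with slots on both sides. There are at least two factors, each with a slot. So some factor has a row slot and a *different* factor has a column slot. Let $F_x$ be the flattening of the former, and $G_x$ that of the product of all other factors.

At one site, the transformed field has flattening $\sum_xc_xF_x\otimes G_x$, with $|c_x|=M^{-1/2}$. Write $F_x\otimes G_x=(F_x\otimes I)(I\otimes G_x)$. The operator Cauchy–Schwarz inequality gives
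$$\Big\|\sum_xc_xF_x\otimes G_x\Big\|\le M^{-1/2}\Big\|\sum_xF_xF_x^*\Big\|^{1/2}\Big\|\sum_xG_x^*G_x\Big\|^{1/2}.$$
Each of the last two factors is the norm of a flattening with a slot on the side opposite to $x$. Both are $O(1)$ by tameness. ∎

We now define, recursively, the fields that will become Gaussian.

- *Spatial atoms* are the fields $\varphi_j\xi_\ell$, and $\mathcal U^{-1}y$ for signal monomials $y$ of order at least two.
- *Signal atoms* are the fields $\mathcal U(\varphi_j\xi_\ell)$, and $\mathcal Uu$ for spatial monomials $u$ of order at least two.
- *Spectral atoms* are the signal atoms (charge $1$), their conjugates (charge $-1$), and the fields $\omega_\ell(\cdot-j)$ and their conjugates (charge $0$).
- A *monomial of order $k\ge1$* is a pointwise Wick product of $k$ atoms from one domain. A *signal monomial* is a spectral monomial of total charge $1$.

By Lemma 1, monomials are tame and atoms are flat. By construction, $\mathcal U$ is a bijection from spatial monomials to signal monomials.

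Induction on the degree shows that spatial atoms are closed under conjugation and multiplication by $\varphi_j$. It also shows that signal atoms are closed under the corresponding maps $y\mapsto\overline{y(-\cdot)}$ and $y\mapsto y(\cdot-j)$.

**Lemma 2.** *For atoms $a,a_1,\dots,a_k$ in one domain, evaluated at a common site,*
$$a\cdot(a_1\diamond\dots\diamond a_k)=a\diamond a_1\diamond\dots\diamond a_k+\sum_i\mathbb E[aa_i]\mathop{\diamond}_{j\ne i}a_j+e,$$
*where $\|e\|_{L^p}=O(M^{-1/2})$ for every $p<\infty$, uniformly in the site.*

*Proof.* Apply the product formula. The empty matching gives the first term. Matchings that pair all slots of $a$ with all slots of one $a_i$ give the sum.

In any other matching, choose an $a_i$ that is joined to $a$. At least one of these two tensors has a slot that is not joined to the other. By flatness, their contraction has Euclidean norm $O(M^{-1/2})$. Contracting with the remaining tensors multiplies this by $O(1)$. ∎

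Call a matrix *negligible* if its Frobenius norm is $O(1)$. Write $\approx$ for equality up to a negligible matrix.

**Lemma 3.** *Let $u=\diamond_ia_i$ and $u'=\diamond_ja'_j$ be monomials of order at least two in one domain. As matrices indexed by $(x,x')$,*
$$\mathbb E\big[u(x)\overline{u'(x')}\big]\approx\sum_{\text{bijections }\pi}\ \prod_i\mathbb E\big[a_i(x)\overline{a'_{\pi(i)}(x')}\big].$$

*Proof.* The left side is a sum over complete matchings of slots. Each matching defines a bipartite graph on the atoms, with no isolated vertices. Those graphs whose components are single edges give the right side.

To bound a contraction, order the vertices and contract them one at a time. Each vertex acts through its flattening from slots joined to earlier vertices to slots joined to later ones. This costs $O(M^{-1/2})$ if the vertex has both earlier and later neighbors, and $O(1)$ otherwise. A graph containing a path with $k$ vertices therefore has value $O(M^{-(k-2)/2})$.

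If the graph is connected, it contains a path with four vertices, since each side has at least two vertices. All entries are then $O(M^{-1})$, and the matrix is negligible.

In the remaining case, some component contains a path with three vertices and contributes entries $O(M^{-1/2})$. The other components contribute a product of two flattenings of tame fields. That matrix has operator norm $O(1)$, hence Frobenius norm $O(\sqrt M)$. The entrywise product is negligible. ∎

**Lemma 4.** *For each pair of spatial atoms $a,a'$, and each pair of signal atoms $\beta,\beta'$, there is a trigonometric polynomial independent of $K$ such that*
$$\mathbb E\big[a(x)\overline{a'(x')}\big]\approx c_{a,a'}(x)\mathbf 1_{x=x'},\qquad \mathbb E\big[\beta(m)\overline{\beta'(m')}\big]\approx\hat c_{\beta,\beta'}(m-m').$$

*Proof.* Conjugation by $\mathcal U$ exchanges these two forms and preserves negligibility. We use induction on the degree. Atoms of different degrees are orthogonal, and degree one is immediate. It remains to show that two spatial monomials, or two signal monomials, of order at least two have a covariance of the form belonging to their domain.

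Apply Lemma 3. All factors have bounded entries, so a negligible error in one factor stays negligible in the product. In space, entrywise products of diagonal forms are diagonal forms.

In frequency, a factor is zero if exactly one of its two atoms has charge zero. Otherwise, up to a negligible matrix, it is a fixed finitely supported function of $m-m'$ or of $m+m'$. This follows from the induction hypothesis and closure under $y\mapsto\overline{y(-\cdot)}$.

Both monomials have total charge one. So every nonzero term pairs two atoms of charge one, and has a factor depending on $m-m'$. If it also has a factor depending on $m+m'$, their product has $O(1)$ nonzero entries, because $2K+1$ is odd. The remaining terms have the required form. ∎

## B Proof of the Limit Theorem (Theorem 1)

### B.1 The two probability spaces

Attach a variable $a^\infty$ to each of the countably many atoms.

In space, these variables are jointly centered Gaussian given $X$. They respect conjugation and satisfy $\mathbb E[a^\infty\overline{a'^\infty}\mid X]=c_{a,a'}(X)$. Such a family exists because, by Lemma 4, each finite covariance matrix at $x$ is a limit of actual covariance matrices at grid points tending to $x$. Comparing covariances gives $(\varphi_ja)^\infty=\varphi_j(X)a^\infty$.

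Let $\mathcal G$ be their closed span and $\Xi_\ell=\xi_\ell^\infty$. This gives (S1).

In frequency, take the centered Gaussian family whose covariances are the limits of the same-site covariances, averaged over sites. For signal atoms, $\mathbb E[\beta(m)\beta'(m)]$ is a finitely supported function of $2m$, plus an error of bounded $\ell^2$ norm. Their limits are therefore circular.

Let $\mathcal B$ be the closed span of these limits, and $\Omega_{\ell,j}=\omega_\ell(\cdot-j)^\infty$. Shifting all atoms by $j$ preserves their limiting covariances and defines $\tau_j$. This gives (S2).

For a monomial $u$, let $u^\infty$ be the Wick product of the limits of its atoms. In space, it is taken conditionally on $X$.

### B.2 Polynomial expressions

An *expression* $p$ is a fixed polynomial in atoms from one domain. Its coefficients are trigonometric polynomials in space and constants in frequency. Substituting the limit variables defines $p^\infty$.

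Call a field $e$ *small* if $\sum_x\|e(x)\|_{L^k}^2=O(1)$ for every $k$. By Hölder's inequality, multiplication by an atom preserves smallness.

The error in Lemma 2 is small. By Lemma 4, so is the error made by replacing $\mathbb E[aa_i]$ there with its limiting value. The limit variables satisfy the resulting identity exactly. Iterating gives
$$p=p_0+p_1+\text{small},\qquad p^\infty=p_0+p_1^\infty.\tag{4}$$
Here $p_0$ is a trigonometric polynomial or a constant, and $p_1$ is a fixed linear combination of monomials. Reading the identity backwards shows that each monomial equals an expression with the same limit, up to a small field.

Monomials are centered and tame, so their site averages have variance $O(1/M)$. Hence the site average of $p$ equals $\mathbb Ep^\infty$ up to $O(M^{-1/2})$ in root mean square.

Any finite family of limit atoms has Gaussian tails. Its joint law, including $X$ in the spatial case, is therefore determined by its moments. By the method of moments, the site average of any continuous function of expressions with polynomial growth converges in probability to the corresponding expectation. Gaussian tails also imply that the variables $p^\infty$ are dense in $L^2$.

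### B.3 The map $\mathfrak F$

For a linear combination $p_1$ of spatial monomials, put $\mathfrak Fp_1^\infty=(\mathcal Up_1)^\infty$. Letting $K\to\infty$ in $\|p_1\|=\|\mathcal Up_1\|$ shows that this is well defined and isometric.

By the chaos decomposition, the limits of spatial monomials of order at least two span a dense subspace of $\mathcal N$. Rotating $\mathcal B$ by $e^{i\theta}$ multiplies a limit monomial of charge $k$ by $e^{ik\theta}$. So the limits of signal monomials span a dense subspace of the signals.

Thus $\mathfrak F$ extends to a unitary map from $\mathcal G\oplus\mathcal N$ onto the signals. Extend it by zero on $L^2(X)$. The two identities in (S3) follow from $\mathcal U(\varphi_ju)=(\mathcal Uu)(\cdot-j)$ and the definition of signal atoms.

### B.4 The three rules

Define $u\rightsquigarrow U$ to mean that, for every $\varepsilon>0$, some expression $p$ satisfies
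$$\|U-p^\infty\|<\varepsilon,\qquad\mathbb P(\|u-p\|>\varepsilon)\to0 .$$

**(R1).** Approximate $v$ by a trigonometric polynomial and $g$ by a polynomial $p$. Apply the weak law of large numbers to $|g-p|^2$.

**(R2).** Write $u=(u_i)$ and $U=(U_i)$. Approximation by expressions and Section B.2 show that the empirical law of $u$ converges in probability to the law of $U$ in the quadratic Wasserstein distance. This gives the first claim.

Next, let $\phi$ be bounded and Lipschitz. Choose expressions $p=(p_i)$ approximating $u$, and an expression $\tilde p$ with $\|\phi(p^\infty)-\tilde p^\infty\|<\varepsilon$. By Section B.2, $\|\phi(p)-\tilde p\|<\varepsilon$ with probability tending to one. Hence $\phi(u)\rightsquigarrow\phi(U)$.

For general $\phi$ of linear growth, choose a bounded Lipschitz $\tilde\phi$ with $\|\phi(U)-\tilde\phi(U)\|<\varepsilon$. Then apply the first claim to $|\phi-\tilde\phi|^2$.

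**(R3).** All maps involved are contractions, so for the forward direction it suffices to treat $u=p$ as in (4). For large $K$, $P_Jp_0=p_0=\mathsf Pp^\infty$. Tameness gives $\mathbb E\|P_Jp_1\|^2=O((J/K)^d)$. Therefore $P_Jp\to p_0$ and $\|\chi\,\mathcal Up-\mathcal Up_1\|\to0$ in probability.

For the inverse direction, choose a combination $p_1$ of signal monomials with $\|V-p_1^\infty\|<\varepsilon$. By (R2), $\|\mathcal U^{-1}y-\mathcal U^{-1}p_1\|=\|y-p_1\|<\varepsilon$ with probability tending to one. Finally, $(\mathcal U^{-1}p_1)^\infty=\mathfrak F^{-1}p_1^\infty$. ∎

## C Proof of the Infinite-Mode Limit (Theorem 2)

We prove three statements by induction on the number of steps:

- $b_\ell\rightsquigarrow\mathsf b_\ell$;
- $\lambda_\ell\rightsquigarrow\Lambda_\ell$, where $\Lambda_\ell$ is neutral and $|\Lambda_\ell|\le C$;
- $\lambda_\ell(m)\to\lambda_\ell^\infty(m)$ in probability for each fixed $m$.

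The low modes are a vanishing fraction of all modes and $\lambda_\ell$ is bounded, so they never affect the second statement. At initialization, all three follow from (R1) and the definitions.

Suppose they hold, and let $u\rightsquigarrow U$. Split
$$T_{\lambda_\ell}u=T_{\lambda_\ell}P_Ju+\mathcal U^{-1}(\lambda_\ell\,\chi\,\mathcal Uu).$$
The first term tends to $T_{\lambda^\infty_\ell}\mathsf PU$ in $L^2$, by (R3) and dominated convergence.

A product with one bounded factor agrees with a continuous function of linear growth. So (R2) gives $\lambda_\ell\chi\,\mathcal Uu\rightsquigarrow\Lambda_\ell\mathfrak FU$, which is a signal. By (R1) and (R3), $T_{\lambda_\ell}u\rightsquigarrow\mathfrak T_\ell U$. The same holds for the adjoints.

The maps $\sigma(z)$ and $\sigma'(z)y$ are continuous with linear growth. Also, $Qh_L\to Q\mathsf PH_L$ by (R3), since $q(m)\to0$. Thus the forward pass, the output, the residual, and the backward pass all converge. Their limits are real because the fields are real.

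The bias update converges by (R2), and the update of each fixed mode by (R3). On high modes, the new multiplier is
$$\Pi\big(\lambda_\ell-\alpha^{-1}(\eta_2+\eta_1/M)\,(\chi\,\mathcal U\delta_\ell)\,\overline{(\chi\,\mathcal Uh_{\ell-1})}\big).$$
This is a bounded continuous function of convergent fields, so (R2) applies. Its limit is neutral, because a signal times the conjugate of a signal is neutral. ∎

## D Proof of the Kernel Limit (Theorem 3)

### D.1 The limit network at initialization

Say that a spectral variable *avoids $\ell$* if it is a function of $\mathcal B$ and the $\Omega_{k,j}$ with $k\ne\ell$. For $\ell\ge2$, the variables $\tau_j\Lambda_\ell$ are independent uniform phases. So (S3) and (3) give the following fact.

**(★)** Let $V,V'$ be signals that avoid $\ell$. Then $\mathfrak F^{-1}(\Lambda_\ell V)\in\mathcal G$. Given $X$, its covariance with $\mathfrak F^{-1}(\Lambda_\ell V')$ is the constant $\mathbb E[V\overline{V'}]$, and its covariance with $\mathfrak F^{-1}V'$ is zero. The same holds with $\overline{\Lambda_\ell}$ in place of $\Lambda_\ell$.

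All statements below hold jointly over finitely many pairs $(v,r)$.

**Forward pass.** We have $Z_1=v(X)+\Xi_1$. Gaussian integration by parts gives $H_1^\circ-\mathsf P(\sigma'(Z_1))\,\Xi_1\in\mathcal N$. Thus $\mathfrak FH_1\in\mathcal B$.

Suppose $\mathfrak FH_{\ell-1}$ avoids all $k\ge\ell$. By (★), $Z_\ell=\mathfrak F^{-1}(\Lambda_\ell\mathfrak FH_{\ell-1})+\Xi_\ell$ lies in $\mathcal G$ and has conditional covariance $\Sigma_\ell$. Since $\sigma$ is odd, $\mathsf PH_\ell=0$.

Put $a_\ell=\mathbb E\sigma'(Z_\ell)$. Then $N_\ell=H_\ell-a_\ell Z_\ell$ lies in $\mathcal N$, and
$$\mathfrak FH_\ell=a_\ell\Lambda_\ell\mathfrak FH_{\ell-1}+\mathfrak F(a_\ell\Xi_\ell+N_\ell).\tag{5}$$
The last term is in $\mathcal B$, so $\mathfrak FH_\ell$ avoids all $k>\ell$.

**Backward pass.** For $\ell\ge2$, put $E_\ell=(\sigma'(Z_\ell)-a_\ell)Y_\ell$. We claim that $E_\ell\in\mathcal N$ and that $\mathfrak F\Delta_\ell$ avoids all $k\le\ell$.

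For $\ell=L$, this holds because $\mathbb E\sigma''(Z_L)=0$ and $\mathfrak F\Delta_L=\mathfrak FE_L$. Suppose it holds for $\ell+1$. By (★), $Y_\ell$ lies in $\mathcal G$, has constant conditional covariance, and is independent of $Z_\ell$ given $X$. Integration by parts then gives $E_\ell\in\mathcal N$, and
$$\mathfrak F\Delta_\ell=a_\ell\overline{\Lambda_{\ell+1}}\,\mathfrak F\Delta_{\ell+1}+\mathfrak FE_\ell .\tag{6}$$
This proves the claim. The conclusions about $Y_\ell$ also hold for $\ell=1$.

**Independence.** Fix $\ell\ge2$. By (★), the families $(Z_k,\Xi_k)_{k<\ell}$ and $(Z_k,Y_k)_{k\ge\ell}$ are independent given $X$.

Unroll (5) for $\mathfrak FH_{\ell-1}$ and (6) for $\mathfrak F\Delta_\ell$. The elements of $\mathcal B$ that appear are transforms of conditionally centered functions of the first and second family, respectively. These two groups are orthogonal, hence independent. The phases that appear have layer indices below $\ell$ and above $\ell$, respectively. So $\mathfrak FH_{\ell-1}$ and $\mathfrak F\Delta_\ell$ are independent.

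The same formulas show that $\mathfrak FH_{\ell-1}$ and $\mathfrak F\Delta_\ell$, for $\ell\ge2$, have moments of all orders bounded uniformly over $\|r\|\le1$. So do $Y_1,\dots,Y_L$. For $Y_L$, use $\|Qr\|_\infty\le|q|_{\ell^2}\|r\|$.

**The kernel.** Let $g(v,r)=(\Delta_\ell,\ \mathfrak F\Delta_\ell\overline{\mathfrak FH_{\ell-1}})_{\ell\le L}$. We view it in a direct sum of $L^2$ spaces, with the real part of the inner product. Use primes for a second pair $(v',r')$.

By (★) and backward induction,
$$\mathbb E[\Delta_\ell^\circ\Delta_\ell'^\circ]=\Gamma\,\dot\Sigma_\ell\cdots\dot\Sigma_{L-1}\,\langle Qr,Qr'\rangle .$$
By independence, the multiplier component of layer $\ell$ contributes this quantity times $\Sigma_\ell-1$. Only $\Delta_L$ has a nonzero conditional mean, which contributes $(\dot\Sigma_L-\Gamma)\langle Qr,Qr'\rangle$. Since $\Theta_L=\sum_\ell\Sigma_\ell\dot\Sigma_\ell\cdots\dot\Sigma_{L-1}$, we obtain
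$$\langle g(v,r),g(v',r')\rangle=\kappa(v,v')\langle Qr,Qr'\rangle.\tag{7}$$

### D.2 Linearization

Only $\vartheta=(\mathsf b_\ell,\Lambda_\ell)_\ell$ is trained, and $\Lambda_1$ never changes. Put
$$\pi_t=-\eta\sum_{i\le t}g\big(v_i,F_{i-1}(v_i)-w_i\big).$$
By (7), $\langle\pi_t,g(v,r)\rangle=\langle F_t(v),r\rangle$. We prove by induction that $\alpha(\vartheta_t-\vartheta_0)\to\pi_t$, and that this implies $f^\infty_t\to F_t$.

Assume the convergence at time $t$. Tildes mark quantities at time $t$, and unmarked quantities are at initialization. Write $x\lesssim\alpha^{-k}$ if $x=O(\alpha^{-k+\varepsilon})$ for every $\varepsilon>0$.

By Hölder's inequality, if $A$ has bounded moments of all orders, $V$ is uniformly bounded, and $\|V\|\lesssim\alpha^{-1}$, then
$$\|AV\|\lesssim\alpha^{-1}.\tag{8}$$
We have
$$\tilde Z_\ell-Z_\ell=\tilde{\mathfrak T}_\ell(\tilde H_{\ell-1}-H_{\ell-1})+\mathfrak F^{-1}\big((\tilde\Lambda_\ell-\Lambda_\ell)\mathfrak FH_{\ell-1}\big)+\tilde{\mathsf b}_\ell-\mathsf b_\ell .\tag{9}$$
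So (8) gives $\|\tilde Z_\ell-Z_\ell\|\lesssim\alpha^{-1}$. It gives the same bound for $(\tilde{\mathfrak T}_\ell-\mathfrak T_\ell)^*\Delta_\ell$ and for $(\sigma'(\tilde Z_\ell)-\sigma'(Z_\ell))Y_\ell$. When both backward passes use the same $r$, it follows that $\|\tilde\Delta_\ell-\Delta_\ell\|\lesssim\alpha^{-1}$, uniformly over bounded $r$.

**The output.** Write $\tilde H_\ell-H_\ell=(\sigma'(Z_\ell)+V)(\tilde Z_\ell-Z_\ell)$, where $|V|\le c\min(1,|\tilde Z_\ell-Z_\ell|)$. By (8) and (9),
$$\mathbb E[Y_\ell(\tilde H_\ell-H_\ell)]-\mathbb E[Y_{\ell-1}(\tilde H_{\ell-1}-H_{\ell-1})]$$
equals the contribution of layer $\ell$ to $\langle\vartheta_t-\vartheta_0,g(v,r)\rangle$, up to an error $\lesssim\alpha^{-2}$. Sum over $\ell$ and use $\mathsf PH_L=0$. This gives
$$\langle f_t^\infty(v),r\rangle=\alpha\langle\vartheta_t-\vartheta_0,g(v,r)\rangle+o(1),$$
uniformly over $\|r\|\le1$. Hence $f_t^\infty(v)\to F_t(v)$.

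**The next step.** The next residual converges, and $g$ is continuous in $r$ by (7). The bias components therefore converge as claimed.

For the multiplier in a layer $\ell\ge2$, the gradient differs from its value at initialization by
$$e_1\overline{\mathfrak FH_{\ell-1}}+\mathfrak F\Delta_\ell\,\bar e_2+e_1\bar e_2,\qquad\|e_1\|,\|e_2\|\lesssim\alpha^{-1}.$$
If $A$ has a bounded sixth moment, then
$$\mathbb E\min(|Ae_i|,\alpha)^2\le\alpha^{1/2}\,\mathbb E|Ae_i|^{3/2}\to0,\qquad\mathbb E\min(|e_1e_2|,\alpha)^2\le\alpha\,\mathbb E|e_1e_2|\to0 .$$
Since $\Pi$ is bounded and $1$-Lipschitz, the new multiplier equals $\Pi(\Lambda_\ell+p/\alpha)+o(1/\alpha)$ in $L^2$. Here $p$ is the corresponding component of $\pi_{t+1}$.

Finally, $\alpha(\Pi(\Lambda_\ell+p/\alpha)-\Lambda_\ell)\to p$ by dominated convergence, because $|\Lambda_\ell|=1<C$. ∎

## E Proof of the Upper Bound (Theorem 4)

Let $\theta$ collect the parameters, with the norm of Section 3.5. Write $f=\alpha\Phi_\theta$, and let $D_\theta(v)$ be the derivative of $\Phi_\theta(v)$ in $\theta$. Then
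$$D_\theta(v)^*r=\big(\delta_\ell,\ \hat\delta_\ell\overline{\hat h_{\ell-1}}\big)_{\ell=1,2}.$$
Let $A(v)u=Q(\sigma'(z_2)u)$ be the block of $D_{\theta_0}(v)$ belonging to $b_2$.

By (1), all inputs lie in a fixed ball of $\mathcal H^s$. Since $|\hat\delta\,\overline{\hat h}|_{\ell^2}\le\|\delta\|\|h\|$, we have $\|D_\theta(v)\|\le c$ whenever $\|\theta-\theta_0\|\le1$. Put $\varepsilon=K^{-d/4}$.

### E.1 Estimates at initialization

**Lemma 5.** *Uniformly over such inputs $v,v'$ and over $0<\varrho\le1$:*

(a) $\mathbb E\|\Phi_{\theta_0}(v)\|^2\le c\varepsilon^2$.

(b) $\mathbb E\|A(v)A(v')^*-\dot\Sigma_2(v,v')Q^2P_K\|_{\rm HS}^2\le c\varepsilon^2$.

(c) $\mathbb E\sup_{\|\theta-\theta_0\|\le\varrho}\|D_\theta(v)-D_{\theta_0}(v)\|^2\le c(\varrho+\varepsilon^2)$.

*Proof.* Let $\mathbb E_\xi$ average over the biases only. Let $\phi$ be bounded with three bounded derivatives, and put $u=\phi(z_2(v),z_2(v'))$. We first show
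$$\mathbb E\big\|\mathbb E_\xi u-\mathbb E\phi(Z_2(v),Z_2(v'))\big\|^2\le c\varepsilon^2.\tag{10}$$

By Section 2.3, $\mathbb E_\xi h_1$ is bounded in $\mathcal H^s$. Since $\lambda_2$ vanishes on low modes, $\|T_{\lambda_2}\mathbb E_\xi h_1\|\le cJ^{-s}\le c\varepsilon$. We may therefore replace $z_2(x)$ with
$$\sum_yk(x-y)\big(h_1(y)-\mathbb E_\xi h_1(y)\big)+\xi_2(x),\qquad k=\frac1M\sum_m\lambda_2(m)\varphi_m .$$
Given $\lambda_2$, the summands are independent. By Lindeberg's replacement argument, making them Gaussian changes $\mathbb E_\xi u(x)$ by at most $c\sum|k|^3$. We have $\sum k^2\le1$, and Khintchine's inequality gives $\mathbb Ek(y)^4\le cM^{-2}$. Hence $\mathbb E(\sum|k|^3)^2\le c/M$.

Put $p(y)=\mathrm{Cov}(h_1(v)(y),h_1(v')(y))$. The covariance of the two Gaussian sums is
$$1+\frac1M\sum_{m,m'}\lambda_2(m)\overline{\lambda_2(m')}\,\hat p(m-m')\,\varphi_{m-m'}(x).$$
The diagonal terms sum to $(1-O(K^{-d/2}))\hat p(0)$. By Section 2.3, $\hat p(0)=\Sigma_2(v,v')-1+O(K^{-s})$.

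Off the diagonal, the products of phases are orthonormal, except that each can occur twice. Their total contribution has second moment $O(1/M)$. The two variances are treated in the same way. A Gaussian expectation of $\phi$ is Lipschitz in the covariance matrix, so (10) follows.

Given $\lambda_2$, the map $(\xi_1,\xi_2)\mapsto u$ is $c$-Lipschitz in Euclidean norms. The Gaussian Poincaré inequality gives $\mathrm{Var}_\xi\,\hat u(m)\le c/M$. Thus, for every $m$,
$$\mathbb E\big|\hat u(m)-\mathbf 1_{m=0}\,\mathbb E\phi(Z_2(v),Z_2(v'))\big|^2\le c\varepsilon^2 .$$
Taking $\phi(z,z')=\sigma(z)$ proves (a), because $\sigma$ is odd and $q\in\ell^2$. Taking $\phi(z,z')=\sigma'(z)\sigma'(z')$ proves (b), because $A(v)A(v')^*$ has entries $q(m)q(m')\hat u(m-m')$.

For (c), let $\|r\|\le1$, so that $\|y_2\|_\infty\le c$. Moving the parameters by $\varrho$ changes $z_1,z_2,\delta_2,y_1$ by at most $c\varrho$ in norm. It remains to bound $\|ey_1\|$, where $e$ is the change in $\sigma'(z_1)$ and $y_1$ is taken at initialization. Note that $\|e\|_\infty\le c$ and $\|e\|\le c\varrho$.

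Take $u=\sigma'(z_2)$ and $a=\mathbb E\sigma'(Z_2(v))$. Then
$$y_1=T^*_{\lambda_2}\big((\mathbb E_\xi u-a)y_2\big)+\sum_mq(m)\hat r(m)\,s_m,\qquad s_m=T_{\lambda_2}^*\big((u-\mathbb E_\xi u+a)\varphi_m\big).$$
The first term has norm at most $c\|\mathbb E_\xi u-a\|$, which (10) controls. The second is bounded pointwise by $S=(\sum_mq(m)^2|s_m|^2)^{1/2}$.

Gaussian concentration gives $\mathbb E|s_m(x)|^4\le c$, and hence $\mathbb ES(x)^4\le c$. With normalized norms, $\|eS\|^2\le\|e\|_4^2\|S\|_4^2\le c\varrho\|S\|_4^2$. Neither bound depends on $r$ or $\theta$, which proves (c). ∎

### E.2 A comparator in parameter space

Let $\nu$ be the law of $(I_Nv,I_Nw)$, and let $\mathcal R_N$ be the risk under $\nu$. Fix $G$ with $\|G\|_{\mathbb H}\le R$. Consider the maps $\mathbf Au=A(\cdot)u$ and $\mathbf SG=P_KG$ into $L^2(\nu;L^2)$.

The operators $\mathbf{AA}^*$ and $\mathbf{SS}^*$ have the two kernels compared in Lemma 5(b). So $e=\|\mathbf{AA}^*-\mathbf{SS}^*\|$ satisfies $\mathbb Ee\le c\varepsilon$.

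Douglas's lemma (1966) states that $\mathbf{SS}^*\preceq\mathbf{TT}^*$ implies $\mathbf S=\mathbf{TC}$ for a contraction $\mathbf C$. Apply it to $\mathbf T=[\mathbf A,\ \sqrt e\,I]$. We obtain a parameter direction $\pi^\star$, independent of the sample, with
$$\|\pi^\star\|\le R,\qquad \mathbb E\|D_{\theta_0}(\cdot)\pi^\star-P_KG\|^2_{L^2(\nu)}\le cR^2\varepsilon .$$

By the reproducing property, $G$ is bounded by $cR$ and is $cR$-Lipschitz on $L^2$. Hence (1) gives $\mathcal R_N(G)\le\mathcal R(G)+cR^2N^{-s}$. The smoothness of the outputs gives $\mathcal R_N(P_KG)\le\mathcal R_N(G)+cK^{-2s}$. Altogether,
$$\mathbb E\,\mathcal R_N(D_{\theta_0}\pi^\star)\le\mathcal R(G)+cR^2(N^{-s}+K^{-d/8}).\tag{11}$$

### E.3 The SGD iterates

Put $\pi_t=\alpha(\theta_t-\theta_0)$ and $\bar\varepsilon=K^{-d/12}$. Let $(v_t,w_t)$ now denote the interpolated examples. Then $\pi_t$ is the projection of $\pi_{t-1}-n^{-1/2}g_t$ onto the ball of radius $R$, where
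$$g_t=D_{\theta_{t-1}}(v_t)^*\big(f_{t-1}(v_t)-w_t\big).$$

Let $W(v)$ be the supremum of $\|D_\theta(v)-D_{\theta_0}(v)\|$ over $\|\theta-\theta_0\|\le K^{-d/6}$. Lemma 5(c) gives $\mathbb EW(v)^2\le c\bar\varepsilon^2$. Moreover,
$$\|f_t(v)-D_{\theta_0}(v)\pi_t\|\le\alpha\|\Phi_{\theta_0}(v)\|+RW(v).\tag{12}$$
Since $\alpha\varepsilon=R\bar\varepsilon$, the right side has root mean square at most $cR\bar\varepsilon$.

The loss $\ell_t(\pi)=\frac12\|D_{\theta_0}(v_t)\pi-w_t\|^2$ is convex. By (12) and the bound on $W$,
$$\mathbb E\|g_t-\nabla\ell_t(\pi_{t-1})\|^2\le cR^2\bar\varepsilon^2,\qquad\mathbb E\|g_t\|^2\le cR^2 .$$
Expanding $\|\pi_t-\pi^\star\|^2$ and telescoping, as in Zinkevich (2003), gives
$$\sum_t\langle g_t,\pi_{t-1}-\pi^\star\rangle\le\frac{R^2\sqrt n}2+\frac1{2\sqrt n}\sum_t\|g_t\|^2 .$$
The $t$-th example is independent of the initialization and of $\pi_{t-1}$. Convexity therefore yields
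$$\frac1n\sum_{t<n}\mathbb E\,\mathcal R_N(D_{\theta_0}\pi_t)\le\mathbb E\,\mathcal R_N(D_{\theta_0}\pi^\star)+cR^2(n^{-1/2}+\bar\varepsilon).$$
By (12), replacing $D_{\theta_0}\pi_t$ with $f_t$ costs $cR^2\bar\varepsilon$. By (1), replacing the target $I_Nw$ with $w$ costs $cRN^{-s}$. Combining these with (11) proves the bound.

### E.4 Convergence to the Bayes risk

We adapt the argument of Hornik (1991). Let $\mu_1$ be the input marginal, which is supported on a compact subset of $L^2$. The operator $Q^2$ has dense range. It therefore suffices to show that any $\phi\in L^2(\mu_1)$ orthogonal to all functions $\dot\Sigma_2(\cdot,v')$ is zero. Such a $\phi$ satisfies
$$\int\sigma'(Z_2(v))\,\phi(v)\,d\mu_1(v)=0\quad\text{almost surely},$$
since the second moment of the left side vanishes.

Let $\Psi(v)=\sigma(v(X)+g)-\mathbb E[\sigma(v(X)+g)\mid X]$, an element of $L^2(X,g)$. The map $\Psi$ is continuous. It is also injective: if $\sigma(a+t)-\sigma(a'+t)$ is constant in $t$, letting $t\to\infty$ shows that the constant is zero, so $a=a'$.

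Realize $Z_2(v)=g_0+\sum_ig_i\langle e_i,\Psi(v)\rangle$, with independent standard normals $g_i$ and an orthonormal basis $e_i$. The support of this Gaussian element of $L^2(\mu_1)$ contains every function $t+\langle a,\Psi(\cdot)\rangle$. By continuity,
$$\int\sigma'\big(t+\langle a,\Psi(v)\rangle\big)\,\phi(v)\,d\mu_1(v)=0\quad\text{for all }t,a .$$
The function $\sigma'$ is integrable with positive integral, so its Fourier transform is nonzero near the origin. Taking the Fourier transform in $t$ and rescaling $a$ gives $\int e^{i\langle a,\Psi(v)\rangle}\phi\,d\mu_1=0$ for every $a$.

These exponentials separate points, so the Stone–Weierstrass theorem gives $\phi=0$. Thus $\mathbb H$ is dense in $L^2(\mu_1;L^2)$, which contains the Bayes operator $\mathbb E[w\mid v]$. ∎
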